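# ON SINGULARITIES, TAILS, AND THE MINIMUM M.I.S.E. OF KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Watson and Leadbetter found the least mean integrated square error $J_n^*$ attainable at a given density by any kernel. It is of order $n^{-1+1/2p}$ when the characteristic function decreases like $|t|^{-p}$. We ask how far this can be improved if the density is held fixed on a bounded interval of probability less than one, and is otherwise only required to be square integrable.

A jump or a power-type pole ($\frac12<p\le1$) forces the Watson–Leadbetter order and constant as a lower bound, in logarithmic mean over $n$. For individual sample sizes a jump forces $nJ_n^*/\log^2n\to\infty$, and this is best possible.

For $p>1$ the order can always be improved. The error can be made $O(1/n)$ if $p>\frac32$, and for the gamma density whenever $p>1$. If $1<p<\frac32$, every exponent below $p-\frac12$ can be reached, and for some densities no exponent above it. The best exponents are also found under a polynomial bound on the tails.

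**1. Introduction.** Let $x_1,\dots,x_n$ be a sample from a square integrable density $f$, and write $\Phi_f(t)=\int e^{ixt}f(x)\,dx$. Watson and Leadbetter [15] minimized the mean integrated square error (M.I.S.E.) of $n^{-1}\sum\delta_n(x-x_i)$ over all square integrable kernels $\delta_n$. They showed that the minimum $J_n^*(f)$ is never $o(1/n)$. They also proved that if $\Phi_f$ *decreases algebraically of degree* $p>\frac12$, meaning that $|t|^p|\Phi_f(t)|\to K^{1/2}>0$, then

$$n^{1-1/2p}J_n^*(f)\to\frac{K^{1/2p}}{2\pi}\int\frac{dt}{1+|t|^{2p}}.\tag{1.1}$$

Their example is the gamma density $x^{p-1}e^{-x}/\Gamma(p)$, $x>0$.

It is natural to blame the slow rate in this example on the singularity at the origin. For a fixed kernel, van Eeden [14] and Cline and Hart [3] expressed the error at a piecewise smooth density in terms of its singularities. Cline [2] treated the optimum kernel when $\Phi_f$ behaves like a Fourier series times a regularly varying function. At the other extreme, a fixed integrable kernel with adjustable bandwidth attains the rate $1/n$ only if $\Phi_f$ has bounded support, so that $f$ is entire (Davis [4]; Chacón, Montanero and Nogales [1]). Devroye [7] gave lower bounds for general sequences of kernels, but for the $L_1$ error.

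The M.I.S.E. results just quoted restrict either the kernel or the density on the whole line. They do not tell us whether a singularity by itself limits the performance of every kernel. We shall see that it does for $p\le1$, while for $p>1$ the answer depends on the tails.

A *continuation* of $f$ from a bounded interval $I$ is a square integrable density $g$ equal to $f$ on $I$. Its total variation distance from $f$ is at most $1-\int_If$, so it is close to $f$ when $I$ is long. We say that $g$ has *tail index* $\alpha\ge0$ if

$$\int_{|x|>y}g(x)\,dx=O(y^{-\alpha})\quad\text{as }y\to\infty .$$

Thus $\alpha=0$ is no restriction. The *best exponent* for $f,I,\alpha$ is the supremum of the $\rho$ such that $J_n^*(g)=O(n^{-\rho})$ for some continuation $g$ of tail index $\alpha$.

The theorems below give the following values. For the gamma density, with $0$ interior to $I$, the best exponent is

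$$\begin{cases}1-\dfrac1{2p}, & \frac12<p\le1,\\[2mm] 1-\dfrac1{2p}+\dfrac{p-1}{2p\alpha}, & 1<p<1+\alpha,\\[2mm] 1, & \text{all larger }p.\end{cases}\tag{1.2}$$

Its least value, over all $f$ with algebraic decrease of degree $p$ and all $I$ with $\int_If<1$, is

$$\begin{cases}1-\dfrac1{2p}, & \frac12<p\le1,\\[2mm] \Big(1-\dfrac1{2p}\Big)\Big(1+\dfrac{p-1}{1+2p\alpha}\Big), & 1<p<\frac32+\alpha,\\[2mm] 1, & p\ge\frac32+\alpha.\end{cases}\tag{1.3}$$

For $\alpha=0$ the middle line of (1.3) is $p-\frac12$.

Section 2 collects elementary facts, and Section 3 treats jumps and poles. Section 4 constructs continuations whose tails contain many faint copies of the fine structure of $f$. Section 5 shows that the exponents so obtained cannot be increased. The tools borrowed from harmonic analysis and approximation theory are credited where they are used.

**2. The minimum M.I.S.E. and the size of the characteristic function.** A *test function* is an infinitely differentiable function of compact support. The letter $C$ denotes constants which may change from line to line.

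Let $g$ be a square integrable density and put $\psi=|\Phi_g|^2$. By [15, Section 2], the M.I.S.E. of the kernel $\delta_n$ and its minimum are given by

$$2\pi J_n=\int\big[n^{-1}|\Phi_{\delta_n}|^2(1-\psi)+\psi|1-\Phi_{\delta_n}|^2\big]dt,\qquad 2\pi J_n^*=\int\frac{\psi(1-\psi)}{1+(n-1)\psi}\,dt .$$

Since $\psi/(1+(n-1)\psi)\le1/n$, we have

$$J_n^*(g)\ge M(n)-\frac{\|g\|_2^2}{n},\qquad\text{where}\quad M(\nu)=\frac1{2\pi}\int\frac{\psi}{1+\nu\psi}\,dt.\tag{2.1}$$

For any square integrable $u$, let $\lambda(u)$ be the Lebesgue measure of $\{\Phi_u\ne0\}$. Suppose that $g=g_1+g_2$, with both terms real and square integrable. Taking for $\Phi_{\delta_n}$ the indicator of $\{\Phi_{g_1}\neq0\}$ gives

$$J_n^*(g)\le\frac{\lambda(g_1)}{2\pi n}+\|g_2\|_2^2.\tag{2.2}$$

The functional $\lambda$ is subadditive. If $P$ is a trigonometric polynomial of degree at most $N$, of any period, then

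$$\lambda\big(u(\cdot/R)P\big)\le(2N+1)\lambda(u)/R.\tag{2.3}$$

Finally, for $0<\rho\le1$,

$$J_n^*(g)=O(n^{-\rho})\quad\text{implies}\quad\int|\Phi_g|^q\,dt<\infty\ \text{ for all }q>2(1-\rho).\tag{2.4}$$

Indeed the set $\{\psi\ge1/n\}$ has measure at most $4\pi nM(n)$, which is $O(n^{1-\rho})$ by (2.1). Now take $n=4^j$ and sum over $j$.

**3. Jumps and poles.** Let $\frac12<p\le1$. We say that $g$ has a *singularity of degree $p$ and strength $K$* at $x_0$ if $g(x_0\pm x)/x^{p-1}$ have finite limits $a_\pm$ as $x\downarrow0$, and

$$K=\Gamma(p)^2\,(a_+^2+a_-^2+2a_+a_-\cos\pi p)>0 .$$

For $p=1$ this is a jump of size $K^{1/2}$. No further regularity is assumed, near $x_0$ or elsewhere.

3A. *The limit (1.1) as a general lower bound.*

THEOREM. *If a square integrable density $g$ has a singularity of degree $p\in(\frac12,1]$ and strength $K$, then*

$$\liminf_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\frac{n^{1-1/2p}J_n^*(g)}{n}\ \ge\ \frac{K^{1/2p}}{2\pi}\int\frac{dt}{1+|t|^{2p}}.\tag{3.1}$$

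*In particular $\limsup n^{1-1/2p}J_n^*(g)$ is at least the right side.*

By (1.1), equality holds for the gamma density and its rescalings. For a jump of size $\Delta$ the right side is $\Delta/2$.

We need one lemma. For $p=1$ it is a form of Lukács's theorem on conjugate Fourier series at a jump [16, Chapter II].

LEMMA 1. *Under the conditions of the theorem,*

$$\int_1^T|\Phi_g(t)|\,t^{p-1}dt\ge(K^{1/2}+o(1))\log T\quad\text{as }T\to\infty.$$

PROOF. Take $x_0=0$. By Fubini's theorem,

$$v^{p-2}\int_0^\infty\Phi_g(t)\,te^{-t/v}dt=v^{p-2}\int\frac{g(x)\,dx}{(v^{-1}-ix)^2}=\int\frac{v^{p-1}g(y/v)}{(1-iy)^2}\,dy .$$

Let $v\to\infty$. Values of $x$ outside a fixed neighbourhood of $0$ contribute $O(v^{p-2})$. In a small enough neighbourhood $g(x)\le C|x|^{p-1}$, and dominated convergence applies. Since

$$\int_0^\infty y^{p-1}(1\mp iy)^{-2}dy=e^{\pm i\pi p/2}\,\Gamma(p)\Gamma(2-p),$$

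the limit has modulus $K^{1/2}\Gamma(2-p)$. Hence

$$v^{p-2}\int_0^\infty|\Phi_g(t)|\,te^{-t/v}dt\ge K^{1/2}\Gamma(2-p)+o(1).$$

Integrate this with respect to $dv/v$ over $1\le v\le T^{1-\epsilon}$, and use

$$\int_0^\infty v^{p-3}te^{-t/v}dv=\Gamma(2-p)\,t^{p-1}.$$

The range $t<1$ contributes $O(1)$. The range $t>T$ contributes $o(1)$, because $e^{-t/v}\le\exp(-tT^{\epsilon-1})$. We obtain the assertion with $(1-\epsilon)K^{1/2}$ in place of $K^{1/2}$, and $\epsilon>0$ is arbitrary. ∎

PROOF OF THE THEOREM. Put $\theta=1/2p$. Since $p\le1$, Hölder's inequality gives

$$\int_1^T|\Phi_g|\,t^{p-1}dt\le\Big(\int_1^T\psi^\theta dt\Big)^p(\log T)^{1-p}.$$

Thus $\int_1^T\psi^\theta dt\ge(K^\theta+o(1))\log T$ by Lemma 1.

Let $B(z)=\int_0^zv^{-\theta}(1+v)^{-1}dv$. For any fixed $z>0$,

$$\int_0^N\frac{\psi\,\nu^{-\theta}}{1+\nu\psi}\,d\nu=\psi^\theta B(N\psi)\ge B(z)\big[\psi^\theta-(z/N)^\theta\big].$$

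Integration over $1\le|t|\le N^\theta$ yields

$$2\pi\int_0^NM(\nu)\nu^{-\theta}d\nu\ge2\theta B(z)\,(K^\theta+o(1))\log N .$$

The function $M(\nu)\nu^{-\theta}$ is decreasing and integrable near $0$. By (2.1), the sum in (3.1) is therefore at least $\int_0^NM(\nu)\nu^{-\theta}d\nu-O(1)$. Divide by $\log N$, and let first $N$ and then $z$ tend to infinity. The substitution $t=v^{-\theta}$ shows that $2\theta B(\infty)=\int(1+|t|^{2p})^{-1}dt$. ∎

3B. *A bound for every large sample size.*

THEOREM. *If a square integrable density $g$ has a jump, then*

$$nJ_n^*(g)/\log^2n\to\infty.\tag{3.2}$$

PROOF. Fix $T_0\ge1$. By Lemma 1 and the Schwarz inequality,

$$\big(\tfrac14K+o(1)\big)\log^2n\le\Big(\int_{T_0}^{\sqrt n}|\Phi_g|\,dt\Big)^2\le2\pi M(n)\Big(\sqrt n+n\int_{T_0}^\infty\psi\,dt\Big).$$

The last integral is as small as we please when $T_0$ is large. So $nM(n)/\log^2n\to\infty$, and (2.1) completes the proof. ∎

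Although (3.2) is far weaker than (3.1), it is shown in 4B to be best possible.

**4. Continuations with a small M.I.S.E.** For $0<\gamma<1<p$ put

$$\rho(\gamma)=1-\frac{1-\gamma}{2(p-\gamma)}.\tag{4.1}$$

This increases from $1-1/2p$ to $1$ as $\gamma$ goes from $0$ to $1$.

4A. *Improvement of the order when $p>1$.* Let $f$ be a continuous density. We consider two conditions, and attach a number $s$ to each.

(a) $\Phi_f(t)=O(|t|^{-p})$. Here $s=p-\frac12$.

(b) For some integer $d>p$ and every test function $\zeta$, we have $\|\Delta_h^d(\zeta f)\|_1=O(h^p)$ as $h\downarrow0$, where $\Delta_h^d$ is the $d$th difference with step $h$. Here $s=p$.

The gamma density satisfies (b). The difference is $O(h^{p-1})$ for $|x|\le2dh$, and $O(h^d|x|^{p-1-d})$ elsewhere.

THEOREM. *Let $f$ satisfy* (a) *or* (b) *with $p>1$, and let $I$ be a bounded interval with $\int_If<1$. Let $\alpha>0$ and $\gamma=s/(1+\alpha)$. Then $f$ has a continuation $g$ from $I$, of tail index $\alpha$, such that*

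$$J_n^*(g)=\begin{cases}O(n^{-\rho(\gamma)}),&\gamma<1,\\ O(n^{-1}\log n),&\gamma=1,\\ O(n^{-1}),&\gamma>1.\end{cases}\tag{4.2}$$

*In the last case $\lambda(g)<\infty$.*

Two lemmas are needed. The first rests on the phenomenon, associated with Kargaev [9], that a function with spectrum of finite measure can be constant on an interval; see also [11]. Its proof uses a contraction argument of the kind used for such examples. We require positivity and a monotonicity property as well.

LEMMA 2. *For every integer $m\ge2$ there is a continuous function $W$ with $\lambda(W)<\infty$, equal to $1$ on $[-1,1]$, such that for all $x$*

$$0\le W(x)\le W(x/2)\le1,\qquad W(x)\le C(1+|x|)^{-m}.$$

PROOF. Let $U$ be smooth, even and non-increasing in $|x|$, with $U=1$ on $[-1,1]$ and $U=|x|^{-m}$ for $|x|\ge\frac32$. It suffices to find a real continuous $W$ with

$$\lambda(W)<\infty,\qquad W=U\text{ on }[-3,3],\qquad|W-U|\le\tfrac12U\text{ everywhere}.\tag{4.3}$$

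For then $W(x)\le W(x/2)$ is clear when $|x|\le3$, while for $|x|\geq3$ we have $W(x/2)\ge2^{m-1}|x|^{-m}\ge W(x)$. Iteration gives $W\le1$.

Let $\mathcal A$ be the Banach algebra of periodic functions $v=\sum c_je^{ijx}$ with finite norm $\|v\|=\sum|c_j|(1+|j|)^{2m}$. Fix a test function supported in $(-\pi,\pi)$ and equal to $1$ on $[-3,3]$. For smooth $u$, let $[u]$ be the $2\pi$-periodic extension of the product of $u$ with this function. Then $\|[u]\|$ is at most $C$ times the $C^{2m+2}$ norm of $u$ on $[-\pi,\pi]$.

Let $w$ be a real function such that $\Phi_w$ is a test function and $w(0)=\int w=1$. For $R\ge1$ put $R_j=R(1+|j|)^2$ and

$$\mathcal Ev(x)=\sum c_je^{ijx}w(x/R_j),\qquad\mathcal Sv=\sum c_je^{ijx}\,[1-w(\cdot/R_j)].$$

The first series converges uniformly and in $L_1$. Hence $\lambda(\mathcal Ev)\le\lambda(w)\sum R_j^{-1}<\infty$, and

$$|\mathcal Ev(x)|\le CR^m\|v\|(1+|x|)^{-m}.$$

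On $[-3,3]$ we have $\mathcal Ev=v-\mathcal Sv$. The norm of $\mathcal S$ on $\mathcal A$ is at most $\sup_j\|[1-w(\cdot/R_j)]\|\le C/R$. Fix $R$ so that this is at most $\frac12$.

Now let $U_\tau(x)=\int U(x-y/\tau)w(y)\,dy$, so that $\lambda(U_\tau)<\infty$. As $\tau\to\infty$, each derivative of $U-U_\tau$ tends uniformly to zero, and so $\|[U-U_\tau]\|\to0$. Since $|U'(x)|\le C(1+|x|)^{-m}$, we also have $|U-U_\tau|\le C\tau^{-1}(1+|x|)^{-m}$. Therefore

$$W=U_\tau+\operatorname{Re}\,\mathcal E(1-\mathcal S)^{-1}[U-U_\tau]$$

satisfies (4.3) for large $\tau$. ∎

The second lemma belongs to the theory of one-sided approximation [13]. We include a proof. "Polynomial" means real trigonometric polynomial, and norms are taken over a period.

LEMMA 3. *Let $r=1$ or $2$ and $\beta>1/r$. Let $F$ be continuous and periodic, at $L_r$ distance $O(N^{-\beta})$ from the polynomials of degree at most $N$. Then there are polynomials $F_N^\pm$ of degree at most $N$ with*

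$$F_N^-\le F\le F_N^+,\qquad\|F_N^+-F_N^-\|_r\le CN^{-\beta}.$$

*The conclusion holds with $r=\beta=1$ for any periodic $F$ of bounded variation.*

PROOF. We may take the period to be $2\pi$ and $N=2^j$. Divide the circle into $N$ equal arcs $I_l$ with centres $y_l$. We first find a polynomial $P$ of degree at most $N$ such that

$$\Big(\sum_lm_l^r\Big)^{1/r}\le CN^{1/r-\beta},\qquad m_l=\sup_{I_l}|F-P|.\tag{4.4}$$

In the first case let $P_i$ be a best approximation of degree at most $2^i$, and put $D_i=P_{i+1}-P_i$. Then

$$\sup_{I_l}|D_i|^r\le\frac N{2\pi}\int_{I_l}|D_i|^r+r\int_{I_l}|D_i|^{r-1}|D_i'|.$$

Sum over $l$, and use Hölder's inequality and Bernstein's inequality $\|D_i'\|_r\le2^{i+1}\|D_i\|_r$. For $i\ge j$ this gives $(\sum_l\sup_{I_l}|D_i|^r)^{1/r}\le C2^{i(1/r-\beta)}$. Summing over $i\geq j$ proves (4.4) with $P=P_j$.

In the second case $\sum_l\sup_{x\in I_l}|F(x)-F(x-y)|\le C(1+N|y|)$. Let $P$ be the convolution of $F$ with Jackson's kernel, a non-negative polynomial of degree at most $N$ with integral $1$ and first absolute moment $O(1/N)$. Again (4.4) follows.

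The Fejér polynomial $\kappa(x)=\{\sin(Nx/2)/(N\sin(x/2))\}^2$ is at least $4/\pi^2$ for $|x|\le\pi/N$. It has integral $2\pi/N$, and $\sum_l\kappa(x-y_l)=1$. Hence

$$Q(x)=\tfrac14\pi^2\sum_lm_l\kappa(x-y_l)\ge|F(x)-P(x)|,$$

and $\|Q\|_r^r\le CN^{-1}\sum m_l^r$ by convexity. Take $F_N^\pm=P\pm Q$. ∎

PROOF OF THE THEOREM. Choose a test function $\zeta$ with $0\le\zeta\le1$, $\zeta=1$ on $I$ and $\int\zeta f<1$. Let $[-L,L]$ contain its support. Take $W$ from Lemma 2 with $m>1+\alpha$, and put

$$W_i(x)=W(x/(2^iL)),\qquad V_i=W_{i+1}-W_i\qquad(i\ge0).$$

Then $0\le V_i\le W_{i+1}$, $\sum V_i\le1$, and every $V_i$ vanishes on $[-L,L]$.

Let $F$ be the periodic extension of $\zeta f$ with period $\Pi>2L$. As $\Pi\to\infty$ we have $\int W_0F\to\int\zeta f$. Fix $\Pi$ so that $\int W_0F<1$. For any $H\ge0$ of period $\Pi$ and any $y\ge0$, summation over periods gives

$$\int_{|x|>y}W_iH\,dx\le C\,2^i(1+2^{-i}y)^{1-m}\int_0^\Pi H\,dx.\tag{4.5}$$

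We claim that there are polynomials $F_N^-\le F\le F_N^+$ of degree at most $N$ with

$$\int_0^\Pi(F_N^+-F_N^-)\,dx\le CN^{-s},\qquad\int_0^\Pi(F_N^+-F_N^-)^2dx\le CN^{1-2p}.\tag{4.6}$$

Under (a), $\Phi_{\zeta f}=\Phi_\zeta*\Phi_f/2\pi=O(|t|^{-p})$, so the Fourier coefficients of $F$ are $O(|j|^{-p})$. Lemma 3 with $r=2$, $\beta=p-\frac12$ gives the second inequality. The first follows by the Schwarz inequality.

Under (b), Jackson's theorem [6] bounds the $L_1$ distance of $F$ from the polynomials of degree at most $N$ by $C\sup_{0<h\le1/N}\|\Delta_h^dF\|_1$. Lemma 3 with $r=1$, $\beta=p$ gives the first inequality. Each Fourier coefficient of $F_N^+-F_N^-$ is then at most $CN^{-p}$ in modulus, and the second inequality follows by Parseval's formula.

For a constant $A\ge1$ let $N_i=\lceil A2^{i/\gamma}\rceil$ and $P_i=F_{N_i}^-$. Define

$$g=W_0F+\sum_{i\ge0}V_i\,(F-P_i)+cV_0.\tag{4.7}$$

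The terms of the series are non-negative. By (4.5) and (4.6), the $i$th has integral at most

$$C2^iN_i^{-s}\le CA^{-s}2^{-i\alpha}.$$

We can therefore fix $A$ large, and then $c>0$, so that $\int g=1$. Clearly $g=f$ on $I$. Since $m-1>\alpha$, (4.5) also gives

$$\int_{|x|>y}g\le C\sum_i2^{-i\alpha}(1+2^{-i}y)^{1-m}=O(y^{-\alpha}).$$

The squared $L_2$ norms of $V_i(F-P_i)$ and of $W_i(F-P_i)$ are at most

$$C2^iN_i^{1-2p}\le C2^{-i(2p-1-\gamma)/\gamma}.$$

This decreases geometrically, since $\gamma<p<2p-1$. So $g$ is a continuation of tail index $\alpha$.

For $j\ge1$, the identity $W_0+\sum_{i<j}V_i=W_j$ shows that $g=g_1+g_2$, where

$$g_1=cV_0+W_jP_j-\sum_{i<j}V_iP_i,\qquad g_2=W_j(F-P_j)+\sum_{i\ge j}V_i(F-P_i).$$

Write $T=2^{j/\gamma}$. By (2.3) and the bounds just obtained,

$$\lambda(g_1)\le C\sum_{i\le j}2^{i(1-\gamma)/\gamma},\qquad\|g_2\|_2^2\le CT^{1+\gamma-2p}.$$

If $\gamma<1$, (2.2) gives $J_n^*(g)\le C(T^{1-\gamma}/n+T^{1+\gamma-2p})$, and we choose $T$ of order $n^{1/(2p-2\gamma)}$. If $\gamma=1$, the same choice gives $O(n^{-1}\log n)$. If $\gamma>1$, the transforms of $V_0$ and of all the functions $W_iP_i$, $V_iP_i$ vanish outside one set of finite measure. Since $g_1\to g$ in $L_2$ as $j\to\infty$, we have $\lambda(g)<\infty$, and (2.2) applies with $g_2=0$. ∎

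EXAMPLES.

(1) For the gamma density with $p>1$, take $0<\alpha<p-1$. Outside any given bounded interval the density can be altered so that one fixed square integrable kernel gives an unbiased estimate with M.I.S.E. $O(1/n)$. This is so even for a cusp as sharp as $x^{1/100}$.

(2) The normal and Cauchy densities satisfy (a) for every $p$. The logarithmic factors found for them in [15, Section 4] disappear after an arbitrarily small alteration of the tails. The altered density can have any prescribed finite number of moments.

4B. *A density with a jump and exceptionally good sample sizes.*

THEOREM. *Let $f$ be a density of bounded variation, $I$ a bounded interval with $\int_If<1$, and $\omega_n\to\infty$. Then $f$ has a continuation $g$ from $I$ such that*

$$J_n^*(g)\le\omega_n\,n^{-1}\log^2n\quad\text{for infinitely many }n.$$

PROOF. Define $F,W_i,V_i$ as in 4A, with $m=2$. By the last part of Lemma 3 and Parseval's formula, (4.6) holds with $s=p=1$. For $N\le T$,

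$$0\le F_T^+-F_N^-\le(F_T^+-F_T^-)+(F_N^+-F_N^-).$$

So both $F_T^+-F_N^-$ and its square have integral at most $C/N$ over a period.

Given $0<\epsilon<1$ and an integer $j\ge1$, put $A=\lceil j/\epsilon\rceil$, $T=2^jA$ and

$$G=\sum_{i<j}V_i\,(F_T^+-F^-_{2^iA}).$$

This function is non-negative, vanishes on $I$, and has $\lambda(G)<\infty$. By (4.5), and by convexity with the weights $V_i$, both $\int G$ and $\int G^2$ are at most $Cj/A\le C\epsilon$. Moreover

$$G+W_0F_T^+=W_jF_T^+-\sum_{i<j}V_iF^-_{2^iA},$$

so (2.3) gives $\lambda(G+W_0F_T^+)\le CjA\le C\epsilon^{-1}\log^2T$.

Take such functions $G_k$ with parameters $\epsilon_k,j_k,T_k$, where $\epsilon_{k+1}=\min(\epsilon_k/4,1/T_k)$. If $\epsilon_1$ is small enough then, whatever the $j_k$, there is $c>0$ for which

$$g=W_0F+\sum_kG_k+cV_0$$

is a continuation. Apply (2.2) with $n=T_k$ and $g_2=W_0(F-F_{T_k}^+)+\sum_{l>k}G_l$. Then $\|g_2\|_2^2\le C/n$, and so

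$$nJ_n^*(g)\le C+\sum_{l<k}\lambda(G_l)+C\epsilon_k^{-1}\log^2n .$$

The number $\epsilon_k$ and the functions $G_l$, $l<k$, are fixed before $j_k$ is chosen. We may therefore take $j_k$ so large that $T_k>T_{k-1}$ and the right side is at most $\omega_n\log^2n$. ∎

Applied to the exponential density, this shows that (3.2) cannot be sharpened. It also shows that the mean over $n$ in (3.1) cannot in general be omitted.

**5. Lower bounds when $p>1$.** Suppose that $0<\gamma<1<p$, and that $J_n^*(g)=O(n^{-\rho(\gamma)-\epsilon})$ for some $\epsilon>0$. Then (2.4) gives

$$\int|\Phi_g|^q\,dt<\infty\quad\text{for some }q\text{ with }\ 0<q<\frac{1-\gamma}{p-\gamma}.\tag{5.1}$$

Both theorems of this section are proved by contradicting (5.1). Note that $q<1$.

Fix an even test function $\chi$ supported in $(-\frac12,\frac12)$, with $0\le\chi\le1$ and $\chi=1$ on $[-\frac14,\frac14]$.

5A. *An isolated singularity.*

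THEOREM. *Let $1<p<1+\alpha$ and $\gamma=p/(1+\alpha)$. Let $g$ be a square integrable density of tail index $\alpha$, and suppose that for some test function $\zeta$*

$$\liminf_{t\to\infty}t^p|\Phi_{\zeta g}(t)|>0.\tag{5.2}$$

*Then $\limsup n^{\rho(\gamma)+\epsilon}J_n^*(g)=\infty$ for every $\epsilon>0$.*

Condition (5.2) holds if $g$ agrees with the gamma density $f$ near the origin. Take $\zeta=1$ near $0$, with small support. Then $(1-\zeta)f$ has a rapidly decreasing transform, so $\Phi_{\zeta g}(t)\sim(1-it)^{-p}$.

The following lemma says that when $\Phi_G$ is in $L_q$, high frequencies cannot be present in a bounded interval unless they are also present far from it. The absorption step in its proof is that of Logan's phenomenon, described in [8]. Given $p,\gamma,q$ as in (5.1) and a positive integer $T$, put

$$5\eta=1-\gamma-q(p-\gamma)>0,\qquad h=T^{\gamma-p+\eta},\qquad G^\sharp(x)=G(x)\{1-\chi(x/T^\gamma)\}.$$

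LEMMA 4. *Fix a constant $B$ and a test function $\zeta$. Let $G$ be a complex function with*

$$\int|G|\le B,\qquad\int|\Phi_G|^q\le B,\qquad|\Phi_{G^\sharp}(t)|\le h\ \text{ for }|t|\le3T .$$

*If $T\ge T_0$, then $|\Phi_{\zeta G}(k)|\le CT^{-p-2\eta}$ for all but at most $CT^{1-\eta}$ of the integers $k$ in $(T,2T]$. Here $C$ and $T_0$ do not depend on $G$ or $T$.*

PROOF. Write $D=\Phi_G$, $R=T^\gamma$ and $H(t)=R\,\Phi_\chi(Rt)/2\pi$. Then $\Phi_{G^\sharp}=D-D*H$.

Let $I_k=[k-T^\eta,k+T^\eta]\subset[0,3T]$. No point lies in more than $3T^\eta$ of these intervals. Hence

$$\int_{I_k}|D|^q\,dt\le T^{2\eta-1}$$

for all but at most $3BT^{1-\eta}$ values of $k$. Fix a $k$ for which this inequality holds.

Choose $b$ with $\eta(b-1)\ge p+2\eta$, and put

$$\omega(t)=(1+|t-k|)^{-b},\qquad Z=\int\omega|D|\,dt<\infty.$$

We have $\omega(t)\le\omega(u)(1+|t-u|)^b$ and $(1+|u|)^b|H(u)|\le CR$. Therefore

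$$\omega(t)\,|D*H(t)|\le CRZ\quad\text{for all }t.$$

We split $Z$ into three parts. On $E=\{t\in I_k:|D(t)|>2h\}$ we have $|D|\le2|D*H|$. The measure of $E$ satisfies

$$R|E|\le Rh^{-q}T^{2\eta-1}\le T^{-3\eta},$$

so $E$ contributes at most $CT^{-3\eta}Z$. The set $I_k\setminus E$ contributes at most

$$(2h)^{1-q}T^{2\eta-1}\le2T^{-p-2\eta}.$$

The complement of $I_k$ contributes at most $CT^{-\eta(b-1)}$, since $|D|\le B$.

Thus $Z\le CT^{-3\eta}Z+CT^{-p-2\eta}$, and so $Z\le CT^{-p-2\eta}$ for large $T$. Finally $2\pi|\Phi_{\zeta G}(k)|=|\Phi_\zeta*D(k)|\le CZ$. ∎

PROOF OF THE THEOREM. If the conclusion fails, (5.1) holds. The tail condition gives

$$|\Phi_{g^\sharp}|\le CT^{-\alpha\gamma}=CT^{\gamma-p}\le h$$

for large $T$. Lemma 4 with $G=g$ now contradicts (5.2). ∎

5B. *The least favourable densities with algebraic decrease.*

THEOREM. *For each $p>1$ there is a density $f$, with $|t|^p|\Phi_f(t)|\to1$, which has the following property. Let $\alpha\ge0$ be such that $\gamma=(p-\frac12)/(1+\alpha)<1$. Then every continuation $g$ of $f$ from $[1,8]$ of tail index $\alpha$ satisfies*

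$$\limsup_{n\to\infty}n^{\rho(\gamma)+\epsilon}J_n^*(g)=\infty\quad\text{for every }\epsilon>0.$$

We shall place random signs in $f$. By Lemma 4, the tails of a continuation which is too good would determine almost all the signs, and a count will show this to be impossible. When $\alpha=0$ the tails may lie arbitrarily far out, so they must first be brought within a controlled distance. This is done by random periodization, a device familiar from Nazarov's work [10] on the uncertainty principle.

LEMMA 5. *Let $g$ be a density, $0<q\le1$ and $S\ge4L>0$. There is a complex function $G$, vanishing outside $[-S,S]$, such that*

$$\int_{|x|>y}|G|\le\int_{|x|>y}g\quad(y\ge0),\qquad\int_{-L}^L|G-g|\le\frac{6L}S,\qquad\int|\Phi_G|^q\le C\int|\Phi_g|^q,$$

*where $C$ depends only on $q$.*

PROOF. For $P\in[S,2S]$ and real $\tau$ put

$$G(x)=\chi(x/P)\sum_lg(x+lP)\,e^{i\tau lP}.$$

The first inequality holds because $|x+lP|\ge|x|$ when $|x|\le P/2$.

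Since $\chi(x/P)=1$ on $[-L,L]$,

$$\int_{-L}^L|G-g|\le\int g(y)\,\#\{l\ne0:|y-lP|\le L\}\,dy .$$

The count vanishes if $|y|<3L$. For other $y$, the set of $P\in[S,2S]$ with $|y-lP|\le L$ has length at most $2L/|l|$. It is empty unless $l$ has the sign of $y$ and

$$(|y|-L)/2S\le|l|\le(|y|+L)/S.$$

These limits have ratio at most $4$, so the corresponding sum of $1/|l|$ is at most $1+\log4<3$. The mean of the count over $P$ is therefore at most $6L/S$. We can thus fix $P$ so that the second inequality holds for all $\tau$.

Now

$$\Phi_G(t)=\int g(y)e^{i\tau y}\sum_l\chi(y/P-l)\,e^{i(t-\tau)(y-lP)}\,dy .$$

The sum is a smooth function of $y$ with period $P$. Expanding it in a Fourier series gives

$$\Phi_G(t)=\sum_j\Phi_\chi\big(P(t-\tau)-2\pi j\big)\,\Phi_g(\tau+2\pi j/P).$$

Since $q\le1$, it follows that

$$\int|\Phi_G|^q\le P^{-1}\Big(\int|\Phi_\chi|^q\Big)\sum_j|\Phi_g(\tau+2\pi j/P)|^q .$$

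The mean of the right side over $0\le\tau\le2\pi/P$ is $(2\pi)^{-1}\int|\Phi_\chi|^q\int|\Phi_g|^q$. So some $\tau$ gives the third inequality. ∎

PROOF OF THE THEOREM. (i) *The density.* Let $f_0$ be the gamma density with parameter $p$. Let $\xi$ be a real test function supported in $(\frac12,9)$ and equal to $1$ on $[1,8]$. With independent, equally likely signs $\sigma_k$, put

$$f(x)=f_0(x)+c\,\{\xi(x)-\xi(x-4\pi)\}\sum_{k\ge2}\frac{\sigma_k\cos kx}{k^p\log k}.$$

The added term has integral zero, by periodicity. The series is uniformly bounded, so $f$ is a density for all choices of sign if $c>0$ is small. The transform of the added term is $o(|t|^{-p})$, because $\Phi_\xi$ decreases rapidly. Hence $|t|^p|\Phi_f(t)|\to1$.

As $7>2\pi$, there is a test function $\zeta$ supported in $(1,8)$ with $\sum_l\zeta(x+2\pi l)=1$. Since $\zeta f_0$ is a test function,

$$\Phi_{\zeta f}(k)=\frac{\pi c\,\sigma_k}{k^p\log k}+O(k^{-p-1}).\tag{5.3}$$

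(ii) *The number of essentially different tails.* Fix $\alpha$ as in the theorem, $q$ in the range given in (5.1), and an integer $B\ge1$. Put $S=T^{p+1}$ and $\mu=BT^{-\alpha\gamma}$. Let $\mathcal G_T$ be the class of complex functions $G$ vanishing outside $[-S,S]$ with

$$\int|G|\le1,\qquad\int|\Phi_G|^q\le B,\qquad\int|G^\sharp|\le\mu .$$

We claim that $\mathcal G_T$ can be divided into $\exp O(T^{1-2\eta}\log^2T)$ cells, so that for $G_1,G_2$ in the same cell

$$|\Phi_{G_1^\sharp}(t)-\Phi_{G_2^\sharp}(t)|\le h\qquad(|t|\le3T).\tag{5.4}$$

We use Maurey's sampling argument [12]. Put $a=h/\mu$. By the choice of $\gamma$, we have $a=T^{\eta-1/2}/B$. For $G\in\mathcal G_T$ we can write

$$\mu^{-1}\Phi_{G^\sharp}(t)=E\,[Ye^{itX}],$$

where $|X|\le S$ and $Y$ is complex with $|Y|\le1$. Compare this with the mean of $N$ independent copies of $Ye^{itX}$. Both functions of $t$ have Lipschitz constant at most $S$.

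A grid of spacing $a/(16S)$ in $[-3T,3T]$ has $T^{O(1)}$ points. At each of them, Hoeffding's inequality bounds the probability of a deviation exceeding $a/8$ by $4\exp(-Na^2/C)$. Thus for some $N=O(a^{-2}\log T)$, independent of $G$, there is a sample whose mean is within $a/4$ of $\mu^{-1}\Phi_{G^\sharp}$ throughout $[-3T,3T]$.

Round the sampled values of $Y$ and $X$ to fixed grids, with errors at most $a/8$ and $a/(24T)$ respectively. The total error is now at most $a/2$. Each rounded pair has $T^{O(1)}$ possible values, so there are $\exp O(N\log T)$ rounded samples. Grouping the members of $\mathcal G_T$ by their rounded samples proves the claim.

(iii) *The number of representable sign patterns.* Call a pattern $(\sigma_k)_{T<k\le2T}$ *representable* if for some $G\in\mathcal G_T$

$$\sigma_k\operatorname{Re}\Phi_{\zeta G}(k)\ge T^{-p-\eta}\qquad(T<k\le2T).$$

Suppose that two patterns are represented by $G_1$ and $G_2$ from the same cell. By (5.4), Lemma 4 applies to $G_1-G_2$, with the constant $2B$. Wherever the patterns differ, $|\Phi_{\zeta(G_1-G_2)}(k)|\ge2T^{-p-\eta}$. For large $T$ they therefore differ in at most $CT^{1-\eta}$ places.

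Each cell thus accounts for at most $\exp O(T^{1-\eta}\log T)$ patterns. Only $e^{o(T)}$ of the $2^T$ patterns are representable. By the Borel–Cantelli lemma, with probability one the actual signs are representable for only finitely many $T$. Fix signs for which this holds simultaneously for all admissible rational $\alpha$ and $q$ and all integers $B$.

(iv) *Conclusion.* Suppose that a continuation $g$ of tail index $\alpha$ satisfies (5.1). By decreasing $\alpha$ and increasing $q$ slightly, if necessary, we may take both to be rational.

Apply Lemma 5 with $L=8$ and $S=T^{p+1}$. The resulting $G$ satisfies $\int|G^\sharp|\le\int_{|x|>T^\gamma/4}g$, and so belongs to $\mathcal G_T$ for some $B$ independent of $T$. Since $\zeta g=\zeta f$, we also have

$$|\Phi_{\zeta G}(k)-\Phi_{\zeta f}(k)|\le CT^{-p-1}.$$

By (5.3), the actual signs are representable for every large $T$. This contradicts (iii). ∎

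5C. *The best exponents.* We now verify (1.2) and (1.3).

For $p\le1$, Theorem 3A shows that the gamma density admits no exponent above $1-1/2p$. This exponent is attained, for every $\alpha$, by any $f$ with algebraic decrease of degree $p$. Take $\zeta f$ as in 4A, and add a non-negative test function supported outside $I$ to restore the mass. The resulting transform is $O(|t|^{-p})$. Now apply (2.2), with $\Phi_{g_1}$ the restriction of $\Phi_g$ to $|t|\le n^{1/2p}$.

For $p>1$, the middle lines of (1.2) and (1.3) are $\rho(\gamma)$ with $\gamma=p/(1+\alpha)$ and $\gamma=(p-\frac12)/(1+\alpha)$ respectively. Theorem 4A shows that the best exponents are at least those stated; for $\alpha=0$ it is applied with small positive $\alpha$. Theorems 5A and 5B, together with the fact that $J_n^*$ is never $o(1/n)$, show that they are no larger.

**General conclusions.** The formula (1.1) has the same appearance for all $p>\frac12$, but its status changes at $p=1$. At a jump or pole it is, in logarithmic mean, a lower bound for every square integrable density with that singularity, and the constant is exact. At a milder singularity it depends on the tails as well. For the corner of $xe^{-x}$, for example, the best exponent is $1$ when $\alpha\le1$ and $\frac34+\frac1{4\alpha}$ when $\alpha>1$. The classical value $\frac34$ is recovered only as $\alpha\to\infty$.

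The lower bounds of Section 5 hold along a sequence of sample sizes and up to a factor $n^\epsilon$, so they leave logarithmic factors undetermined. The continuations of Section 4 are built from $f$, and are not a method for improving an estimate from a given sample. They show that for $p>1$ a lower bound of the Watson–Leadbetter order cannot be deduced from the local form of the density alone.

## REFERENCES

[1] CHACÓN, J. E., MONTANERO, J. and NOGALES, A. G. (2007). A note on kernel density estimation at a parametric rate. *J. Nonparametr. Stat.* **19** 13–21.

[2] CLINE, D. B. H. (1990). Optimal kernel estimation of densities. *Ann. Inst. Statist. Math.* **42** 287–303.

[3] CLINE, D. B. H. and HART, J. D. (1991). Kernel estimation of densities with discontinuities or discontinuous derivatives. *Statistics* **22** 69–84.

[4] DAVIS, K. B. (1977). Mean integrated square error properties of density estimates. *Ann. Statist.* **5** 530–535.

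[5] DEVORE, R. A. (1998). Nonlinear approximation. *Acta Numer.* **7** 51–150. (The relation between approximation rates and $L_q$ norms, of which (2.4) is an instance, is surveyed here.)

[6] DEVORE, R. A. and LORENTZ, G. G. (1993). *Constructive Approximation.* Springer, Berlin.

[7] DEVROYE, L. (1988). Asymptotic performance bounds for the kernel estimate. *Ann. Statist.* **16** 1162–1179.

[8] DONOHO, D. L. and STARK, P. B. (1989). Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* **49** 906–931.

[9] KARGAEV, P. P. (1982). The Fourier transform of the characteristic function of a set, vanishing on an interval. *Mat. Sb.* **117** 397–411.

[10] NAZAROV, F. L. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* **5** (4) 3–66.

[11] NAZAROV, F. and OLEVSKII, A. (2017). A function with support of finite measure and "small" spectrum. arXiv:1701.09114.

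[12] PISIER, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. 5. École Polytechnique, Palaiseau.

[13] SENDOV, B. and POPOV, V. A. (1988). *The Averaged Moduli of Smoothness.* Wiley, Chichester.

[14] VAN EEDEN, C. (1985). Mean integrated squared error of kernel estimators when the density and its derivative are not necessarily continuous. *Ann. Inst. Statist. Math.* **37** 461–472.

[15] WATSON, G. S. and LEADBETTER, M. R. (1963). On the estimation of the probability density, I. *Ann. Math. Statist.* **34** 480–491.

[16] ZYGMUND, A. (1959). *Trigonometric Series*, 2nd ed. Cambridge Univ. Press.
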